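\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}
\usepackage{indentfirst}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{rem}[lemma]{Remark}

\DeclareMathOperator{\spec}{Spec}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dom}{Dom}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\crit}{Crit}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LN}{\mathcal{L}_N}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Analyticity and the convergence of second order relative spectra
for Stokes type systems}
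\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study second order relative spectra of a Stokes type system on the
$d$-dimensional torus with one variable coefficient $a$. All components are
discretised by tensor product splines of the same degree $p\ge2$ and maximal
smoothness. If $a$ is real analytic and non-constant and the meshes are
uniform, the essential spectrum is an interval, but only countably many of its
points are approximated: every real limit point is an eigenvalue or a critical
value of $a$. The converse holds if, in addition, $d=1$ or $a$ is a Morse
function with distinct critical values. For continuous $a$ and smoothly graded
meshes, the method finds every point at which an explicit weighted distribution
of the values of $a$ fails to be analytic. As a consequence, for each continuous
$a$, a Baire generic smooth grading recovers the whole spectrum.
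\end{abstract}

{\small \textbf{Keywords:} second order relative spectra, essential spectrum,
mixed order systems, splines, complex deformation}

\

{\small \textbf{2020 Mathematics Subject Classification:} 47A75, 65N25, 47A56}

\tableofcontents

\section{Introduction}

Suppose that the spectrum of a self-adjoint operator $A$ is to be computed
from finite dimensional subspaces $\mathcal L\subset\dom(A)$. The Galerkin
method may produce spurious eigenvalues. A well known safeguard is the
\emph{second order spectrum} $\spec_2(A,\mathcal L)$ of Davies \cite{D}. It
consists of those $z\in\mathbb C$ for which some $F\in\mathcal L\setminus\{0\}$
satisfies
\begin{equation}\label{def}
\big((A-z)F,(A-\bar z)F_1\big)=0\qquad\text{for all }F_1\in\mathcal L .
\end{equation}
Every such $z$ obeys
\begin{equation}\label{encl}
\dist(\re z,\spec(A))\le|\im z|
\end{equation}
(see \cite{S1}, \cite{LS}), so a real limit point of second order spectra is
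never spurious. Levitin and Shargorodsky \cite{LS} built a computational
strategy on \eqref{encl} and tested it on a multiplication operator and on a
Stokes type system of ODEs. In their experiments the entire spectrum appeared
to be recovered, even with finite elements for which the Galerkin method fails.
This raises the question of whether
\begin{equation}\label{question}
\R\cap\lim_{N\to\infty}\spec_2(A,\LN)=\spec(A)
\end{equation}
for the operators and the subspaces that one meets in practice.

Isolated eigenvalues of finite multiplicity are found under mild assumptions
\cite{B1}, \cite{B2}, \cite{BS}. For the essential spectrum, Shargorodsky
\cite{S2} disproved \eqref{question} in general, using a specially constructed
operator and subspaces of very rapidly growing dimension. He pointed out that
all the numerical examples had behaved well, and left open whether the
phenomenon affects actual computations.

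We show that it does, and we show how to remove it. We work with the Stokes
type system of \cite{LS} and its analogue in any dimension, and let the
coefficient in the lower right corner vary. The essential spectrum then becomes
an interval. The subspaces consist of ordinary splines. It turns out that
\emph{for a non-constant real analytic coefficient and uniform meshes, the
second order spectra miss all but countably many points of this interval}
(Theorems \ref{blind} and \ref{exact}). Each missed point is the centre of a
fixed disk which is empty for all fine meshes. In the other direction,
\emph{the second order spectra find every analytic singularity of a certain
measure}, which is given explicitly by the coefficient and the mesh density
(Theorem \ref{sing}). The mesh can be used to create such singularities
everywhere. Hence \eqref{question} holds for each continuous coefficient once
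the mesh is graded in a generic smooth way (Theorem \ref{generic}).

Both effects have relatives elsewhere. In resistive magnetohydrodynamics the
eigenvalues do not fill the ideal continuous spectrum as the resistivity
vanishes; this is the Alfv\'en paradox \cite{Bor}. Galkowski and Zworski
\cite{GZ} proved that the eigenvalues of $P+i\nu\Delta$, where $P$ is an
analytic operator of order zero with an escape function, have a discrete limit
set near the continuous spectrum. Like them, we use a complex deformation, an
idea going back to \cite{AC}. Our problem differs in two respects. It is
quadratic and symmetric under complex conjugation, so there is no dissipative
sign to exploit, and the deformation has to follow $z$ exactly. Also, splines
have no analytic continuation. Theorem \ref{sing} is a counterpart of
Sj\"ostrand's theorem \cite{Sj} that analytic singularities of the distribution
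function of a potential generate resonances. For earlier uses of traces to
produce eigenvalues of quadratic pencils, see \cite{R}.

Section 2 states the results and Section 3 illustrates them on a system of
ODEs. The proofs occupy Sections 4--6, of which the last two are largely
independent of each other. Section 7 discusses what the results mean for
computations and what they leave open.

\section{Main results}

Let $d\ge1$, $\T=\R/2\pi\Z$, and let $a$ be a real continuous function on
$\T^d$. Consider the operator
\begin{equation}\label{H}
H=\begin{pmatrix}-\Delta&-\nabla\\ \dv&1+a(x)\end{pmatrix}
\end{equation}
acting on pairs $(u,v)$, where $u$ takes values in $\mathbb C^d$ and $v$ is
scalar. It is self-adjoint in $L_2(\T^d;\mathbb C^{d+1})$ on the domain
$\{(u,v)\in L_2:\Delta u+\nabla v\in L_2\}$, and
\[
\spec_{\rm ess}(H)=a(\T^d)
\]
(see Section 4). The case $d=1$, $a\equiv1$ is Example II of \cite{LS}. We
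write $\spec_{\rm p}(H)$ for the set of all eigenvalues of $H$, embedded ones
included, and $\crit(a)$ for the set of critical values of $a$.

A \emph{grading} is a $d$-tuple $w=(w_1,\dots,w_d)$ of positive functions in
$C^\infty(\T)$. Let $\overline w_j$ be the mean value of $w_j$. For
$N\in\mathbb N$, cut the $j$th circle, starting from $0$, into
$\lceil N\overline w_j\rceil$ arcs over which $w_j$ has equal integrals. The
meshes are \emph{uniform} if all $w_j\equiv1$. Fix an integer $p\ge2$. Let
$\mathbf S_N$ be the tensor product of the spaces of periodic $C^{p-1}$
piecewise polynomials of degree at most $p$ on these partitions, and put
\[
\LN=(\mathbf S_N)^{d+1}\subset\dom(H).
\]
Let $Q_N(z)$ be the operator on $\LN$ defined by the form in \eqref{def} with
$A=H$. The points of $\spec_2(H,\LN)$ are the zeros of $\det Q_N(z)$, and we
count them with multiplicities.

\begin{definition}
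The \emph{lower} and \emph{upper real limit sets} are
\begin{align*}
\mathcal S_*&=\{\lambda\in\R:\ \lim_{N\to\infty}\dist(\lambda,\spec_2(H,\LN))=0\},\\
\mathcal S^*&=\{\lambda\in\R:\ \liminf_{N\to\infty}\dist(\lambda,\spec_2(H,\LN))=0\}.
\end{align*}
\end{definition}

By \eqref{encl}, $\mathcal S_*\subset\mathcal S^*\subset\spec(H)$. The first
theorem decides the fate of every non-critical point in the analytic case.

\begin{theorem}\label{blind}
Let $a$ be real analytic on $\T^d$, let the meshes be uniform, and let
$\lambda\in\R\setminus\crit(a)$.

\textup{(a)} If $\lambda\notin\spec_{\rm p}(H)$, there are $\delta>0$ and $N_0$
such that
\[
\spec_2(H,\LN)\cap\{z\in\mathbb C:|z-\lambda|<\delta\}=\varnothing
\qquad\text{for all }N\ge N_0 .
\]

\textup{(b)} If $\lambda\in\spec_{\rm p}(H)$, then
$\dist(\lambda,\spec_2(H,\LN))=O(N^{1-p})$.
\end{theorem}

To describe what is found in general, introduce the weight
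\begin{equation}\label{weight}
\varrho(x)=\int_{|\theta|=1}\Big(\sum_{j=1}^d
w_j(x_j)^{2-2p}\,\theta_j^{2p+2}\Big)^{-d/(2p)}d\theta
\end{equation}
and the measure $\mu(B)=\int_{a^{-1}(B)}\varrho(x)\,dx$ on $\R$. Its support is
$a(\T^d)$. For uniform meshes $\varrho$ is constant, and $\mu$ is a multiple of
the distribution of the values of $a$.

\begin{definition}
The set $\Sigma(a,w)$ is the analytic singular support of $\mu$, that is, the
complement of the largest open subset of $\R$ on which $\mu$ has a real
analytic density.
\end{definition}

Note that $\min a$ and $\max a$ always belong to $\Sigma(a,w)$.

\begin{theorem}\label{sing}
Let $a$ be continuous and let $w$ be any grading. Then
$\Sigma(a,w)\subset\mathcal S_*$. More precisely, for $\lambda\in\Sigma(a,w)$
and $\delta>0$ there are $c,C>0$ such that, for all large $N$,
\[
cN^{d(1-1/p)}\le\#\{z\in\spec_2(H,\LN):|z-\lambda|<\delta\}\le CN^{d(1-1/p)} .
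\]
\end{theorem}

These two theorems lead to opposite answers to \eqref{question}.

\begin{theorem}\label{exact}
Let $a$ be real analytic and non-constant, and let the meshes be uniform. Then
$\mathcal S^*\subset\spec_{\rm p}(H)\cup\crit(a)$. In particular,
$\mathcal S^*$ is countable, although $\spec(H)\supset[\min a,\max a]$. If
$d=1$, or if the critical points of $a$ are non-degenerate and have distinct
values, then
\[
\mathcal S_*=\mathcal S^*=\spec_{\rm p}(H)\cup\crit(a).
\]
\end{theorem}

\begin{theorem}\label{generic}
The equality $\mathcal S_*=\mathcal S^*=\spec(H)$ holds whenever
$\Sigma(a,w)=a(\T^d)$. This is the case

\textup{(a)} for each continuous $a$ and all gradings $w$ in a dense $G_\delta$
set, depending on $a$, in the $C^\infty$ topology;

\textup{(b)} for each grading $w$, including the uniform one, and all $a$ in a
dense $G_\delta$ subset of $C^\infty(\T^d;\R)$, depending on $w$.
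\end{theorem}

\section{Example: a Stokes type system of ODEs with a variable coefficient}

Take $d=1$ and $a(x)=1+\frac12\cos x$, so that
\[
H=\begin{pmatrix}-\dfrac{d^2}{dx^2}&-\dfrac d{dx}\\[1em]
\dfrac d{dx}&2+\dfrac{\cos x}2\end{pmatrix},
\qquad \spec_{\rm ess}(H)=\Big[\frac12,\frac32\Big].
\]
This operator has no eigenvalue $\lambda\in(\frac12,\frac32)$. Indeed, an
eigenvector $(u,v)$ would be smooth by Lemma \ref{mourre}(a) and
\eqref{kernel} below. The function $y=u'+v$ satisfies $y=(\lambda-a)v$ and
$-y'=\lambda u$, whence
\[
-y''=\lambda\Big(1-\frac1{\lambda-a}\Big)y .
\]
On the arc where $a<\lambda$ the coefficient on the right is negative, and $y$
vanishes at both ends. Multiplying by $\bar y$ and integrating, we get $y=0$ on
this arc. Thus $y$ vanishes to infinite order at a regular singular point of the
equation, so $y=0$ on the other arc too. Hence $u=v=0$.

By Theorem \ref{exact}, on uniform meshes and for every degree $p\ge2$,
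\[
\mathcal S^*\cap\Big[\frac12,\frac32\Big]=\Big\{\frac12,\frac32\Big\}.
\]
Every compact subinterval of $(\frac12,\frac32)$ has a complex neighbourhood
which is eventually free of second order spectrum, just as if it lay in a
spectral gap.

Now let $w$ be an even grading. The density of $\mu$ at the point $a(x)$,
$0<x<\pi$, is a constant multiple of $w(x)^{1-1/p}/\sin x$. So $a(x)$ is
approximated whenever $w$ is not analytic at $x$. Any even, smooth, nowhere
analytic $w$, however close to $1$, recovers the whole spectrum.

\begin{rem}
The following heuristic picture lies behind the proofs. To keep $\|HF\|$
bounded, the terms $u''$ and $v'$ must nearly cancel. They are splines of
different degrees, so the cancellation is imperfect, and $Q_N(z)$ behaves like
\[
(a(x)-z)^2+\text{const}\cdot N^{2-2p}\Big(-\frac{d^2}{dx^2}\Big)^p .
\]
For $a(x)=x$ on the line, a change of $z$ is just a translation of $x$, and this
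pencil has no eigenvalues. An analytic $a$ admits such a complex translation
near any non-critical level.
\end{rem}

\section{Proofs of the main results: preliminaries}

We normalise the measure on $\T^d$ to have mass one, and write $D=-i\nabla$,
$\Lambda=(1-\Delta)^{1/2}$, and $\|f\|_s=\|\Lambda^sf\|$ for the norm of the
Sobolev space $W_2^s$. An operator has \emph{order} $m$ if it is bounded from
$W_2^{s+m}$ to $W_2^s$; only finitely many integers $s$ will occur. The
\emph{frequencies} of $f$ are those $k\in\Z^d$ with $\hat f(k)\ne0$. Positive
constants $c,C$ do not depend on $N$, which is always large. Put
\[
\nu=N^{1-p},\qquad \hbar=\nu^{1/p},\qquad \eta=(N\hbar)^{-1}=N^{-1/p},
\qquad c_p=\sum_{l\in\Z\setminus\{0\}}l^{2-2p},
\]
\[
\kappa(x,\xi)=\Big(c_p|\xi|^{-2}\sum_jw_j(x_j)^{2-2p}\xi_j^{2p+2}\Big)^{1/2},
\qquad\kappa(x,0)=0 .
\]
Thus $c|\xi|^p\le\kappa\le C|\xi|^p$. Write $H=H_0+aE$, where $E(u,v)=(0,v)$ and
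$H_0\ge0$ is the Fourier multiplier with the symbol
\[
H_0(\xi)=\begin{pmatrix}|\xi|^2I&-i\xi\\ i\xi^T&1\end{pmatrix}.
\]
For $F=(u,v)$ we set $r=\Delta u+\nabla v$, so that $H_0F=(-r,\dv u+v)$.

We first reduce $H$ to an operator of order zero. Fix $\lambda\in\R$. Let $\Pi$
be the orthogonal projection onto $\Ker(-\Delta-\lambda)$, possibly zero, applied
componentwise. For $z$ near $\lambda$ put $G=(\Pi-\Delta-z)^{-1}$ and
\[
X(z)=\begin{pmatrix}I&0\\ \dv G&1\end{pmatrix},\qquad
Y(z)=\begin{pmatrix}G&G\nabla\\0&1\end{pmatrix},
\]
\[
T(z)=\begin{pmatrix}I&0\\0&a-z\end{pmatrix}+R(z),\qquad
R(z)=\begin{pmatrix}-\Pi G&-\Pi G\nabla\\
\dv\Pi G^2&(\Pi-z)G+\Delta\Pi G^2\end{pmatrix}.
\]
Multiplying out gives
\begin{equation}\label{factor}
(H-z)Y(z)=X(z)T(z).
\end{equation}
Here $Y(z)$ is an isomorphism of $L_2$ onto $\dom(H)$, $X(z)$ is invertible on
$L_2$, and $R(z)$ has order $-2$. Since $\Pi G=\Pi$ at $z=\lambda$, the operator
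$T:=T(\lambda)$ is self-adjoint. It is Fredholm exactly when
$\lambda\notin a(\T^d)$, which identifies $\spec_{\rm ess}(H)$. Moreover,
\begin{equation}\label{kernel}
\Ker(H-\lambda)=Y(\lambda)\Ker T .
\end{equation}

The next lemma shows that elements of $\LN$ of bounded graph norm live at
frequencies $O(\hbar^{-1})$, far below the mesh frequency $N$.

\begin{lemma}\label{sat}
For any grading and all $F\in\LN$,
\[
\nu\,\|\min(|D|,N)^pF\|\le C\|H_0F\| .
\]
\end{lemma}

\begin{proof}
The function $r$ is a polynomial on each cell. Across a mesh hyperplane
$x_j=\text{const}$, the cellwise derivative $\partial_j^{p-2}r$ has the same jump
as $\partial_j^pu$, because its other terms contain at most $p-1$ derivatives in
$x_j$. By scaling on each cell, the squared $L_2(\T^{d-1})$ norms of these jumps
add up to at most $CN^{2p-3}\|r\|^2$. As $\partial_j^pu$ is piecewise constant
in $x_j$, it follows that
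\[
\|(e^{i\tau D_j}-1)\partial_j^pu\|^2\le CN^{2p-4}\|r\|^2,\qquad 0<\tau<c/N .
\]
The average of $|e^{i\tau k_j}-1|^2$ over these $\tau$ is at least
$c\min(|k_j|/N,1)^2$. Summing over $j$, we obtain
$\|\,|D|^p\min(|D|,N)u\|\le CN^{p-1}\|r\|$. This bounds $u$ as required. It also
bounds $v$, since $|\hat v(k)|\le|k||\hat u(k)|+|\hat r(k)|/|k|$ for $k\ne0$.
\end{proof}

Eigenvalues will be handled by the following observation.

\begin{lemma}\label{gap}
There is an absolute constant $\theta>0$ with the following property. Let
$\lambda\in\R$, $\tau>0$, and suppose that $Q_N(\lambda)$ has $m$ eigenvalues in
$[0,\theta^2\tau^2]$ and all the others in $[\theta^{-2}\tau^2,\infty)$. Then
$\spec_2(H,\LN)$ has exactly $2m$ points in the disk $|z-\lambda|<\tau$.
\end{lemma}

\begin{proof}
Let $S=Q_N(\lambda)^{1/2}$ and let $A$ be the compression of $H-\lambda$ to
$\LN$. Then
\begin{equation}\label{pencil}
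Q_N(\lambda+\zeta)=S^2-2\zeta A+\zeta^2,\qquad \|AF\|\le\|SF\| .
\end{equation}
Split $S=S_0\oplus S_1$ according to the two groups of eigenvalues, and put
$\tilde S=\tau I\oplus S_1$. Each of the four blocks of the Hermitian matrix
$\tau\tilde S^{-1}A\tilde S^{-1}$ has norm at most $\theta$. So, for
$|\zeta|=\tau$,
\[
\tilde S^{-1}Q_N(\lambda+\zeta)\tilde S^{-1}
=\big((\zeta/\tau)^2I\oplus I\big)+O(\theta).
\]
The first term is unitary and its determinant has winding number $2m$. For
small $\theta$ the error can be removed by a homotopy through invertible
matrices.
\end{proof}

Smooth functions form a core for $H$ and are approximated by splines in
$W_2^2$. Hence Lemma \ref{gap} and the min-max principle show that every
isolated eigenvalue of finite multiplicity belongs to $\mathcal S_*$, in
agreement with \cite{B1}, \cite{BS}.

\section{Proofs of the main results: analytic coefficients}

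In this section $a$ is real analytic, the meshes are uniform, and
$\lambda\notin\crit(a)$. In particular $\kappa=\kappa(\xi)$. We write
$\varphi=(\varphi_1,\varphi_2)$ for the vector and the scalar parts of
$\varphi$.

\subsection{The operator $T$ and its perturbations}

\begin{lemma}\label{mourre}
\textup{(a)} $\Ker T$ is finite dimensional and consists of smooth functions.

\textup{(b)} If $\varphi\perp\Ker T$ and $\varphi_2\in W_2^1$, then
$\|\varphi\|^2\le C\|T\varphi\|(\|\varphi\|+\|\varphi_2\|_1)$.

\textup{(c)} If $\Ker T=\{0\}$, then $\Lambda^{-1}(T-\zeta)^{-1}\Lambda^{-1}$ is
uniformly bounded for non-real $\zeta$ with $\re\zeta$ in some open interval
$I_0\ni0$.
\end{lemma}

\begin{proof}
(a) Let $T\varphi=0$ and $\varphi\in W_2^s$, $s\ge0$. Then $\varphi_1$ and
$f=(a-\lambda)\varphi_2$ belong to $W_2^{s+2}$. Near the level set use
coordinates with $x_1=a-\lambda$. The function
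\[
\frac{f(x)-f(0,x')}{x_1}=\int_0^1(\partial_1f)(\tau x_1,x')\,d\tau
\]
is locally in $W_2^{s+1}$. Since $f/x_1\in L_2$, we must have $f(0,x')=0$. Thus
$\varphi\in W_2^{s+1}$, and smoothness follows by induction. A closed subspace
of $L_2$ contained in $W_2^1$ is finite dimensional.

(b), (c) The operator $\Gamma=-\frac12(\nabla a\cdot D+D\cdot\nabla a)E$ is
essentially self-adjoint on smooth functions. As $R(\lambda)$ has order $-2$,
the first two commutators of $T$ with $\Gamma$ are bounded, and
$i[T,\Gamma]-|\nabla a|^2E$ is compact. Since $|\nabla a|^2+(a-\lambda)^2>0$,
\begin{equation}\label{comm}
i[T,\Gamma]+T^2\ge cI+K
\end{equation}
with a compact self-adjoint $K$. The spectral projections of $T$ for
$(-\tau,\tau)\setminus\{0\}$ tend strongly to zero as $\tau\to0$. Therefore
$|(K\varphi,\varphi)|\le\frac c2\|\varphi\|^2+C\|T\varphi\|^2$ for
$\varphi\perp\Ker T$. Together with
$|([T,\Gamma]\varphi,\varphi)|\le2\|T\varphi\|\|\Gamma\varphi\|$, this gives (b).

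If $\Ker T=\{0\}$, the same bound on $K$ and \eqref{comm} show that
$i[T,\Gamma]$ has a positive lower bound on the spectral subspace of $T$ for a
small open interval around $0$. Under this condition and the boundedness of the
two commutators, Mourre's theorem \cite{M} states that
$(\Gamma+i)^{-1}(T-\zeta)^{-1}(\Gamma-i)^{-1}$ is uniformly bounded for non-real
$\zeta$ with $\re\zeta$ in a compact subinterval. As $\Gamma\Lambda^{-1}$ is
bounded, (c) follows.
\end{proof}

Put
\[
\varepsilon=\nu^{1/(p+1)},\qquad \Lambda_\varepsilon=I+\varepsilon^p\Lambda^p,
\qquad \tn{\varphi}=\varepsilon\|\Lambda_\varepsilon\varphi\| .
\]
This norm is equivalent to $\varepsilon\|\varphi\|+\nu\|\varphi\|_p$, uniformly
in $N$, and $\varepsilon^{s+1}\|\varphi\|_s\le\tn\varphi$ for $0\le s\le p$. If
$\Ker T=\{0\}$, Lemma \ref{mourre}(b) gives
$\varepsilon^2\|\varphi\|^2\le C\|T\varphi\|\,\tn\varphi$, and so
\begin{equation}\label{coerc}
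\tn\varphi^2\le C\big(\|T\varphi\|^2+\nu^2\|\kappa(D)\varphi\|^2\big).
\end{equation}
The right-hand side controls only $\varepsilon^2\|\varphi\|^2$, not
$\|\varphi\|^2$. A perturbation of $T$ of a fixed small size therefore cannot be
absorbed directly. We remove it by a wave operator stopped at time
$1/\varepsilon$.

\begin{lemma}\label{wave}
Let $\Ker T=\{0\}$. There are $\delta_0,C>0$, independent of $N$, with the
following property. If $R_*:W_2^{s-2}\to W_2^s$ has norm at most
$\delta\le\delta_0$ for $s=0,\dots,p$, then there is an invertible operator
$\Omega$ on $W_2^p$ such that
\[
\tn{\Omega\varphi-\varphi}\le C\delta\tn\varphi,\qquad
\|(T+R_*)\Omega\varphi-T\varphi\|\le C\delta\big(\|T\varphi\|+\tn\varphi\big).
\]
\end{lemma}

\begin{proof}
The commutator $[\Lambda^n,T]$ has order $n-1$. By induction on $n$ and duality,
$e^{i\tau T}$ has norm $O((1+|\tau|)^{|n|})$ on $W_2^n$, $n\in\Z$. Smooth
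functions of the bounded operator $T$ therefore have order zero.

Choose a real $\chi\in C_0^\infty(I_0)$ equal to $1$ near $0$, and put
$\vartheta(x)=(1-\chi(x))/x$. We write $\chi,\vartheta$ for
$\chi(T),\vartheta(T)$. Define
\[
R'=(I+R_*\vartheta)^{-1}R_*\chi,\qquad V=\chi(I+R'\vartheta)^{-1}R' .
\]
Both are $O(\delta)$ from $W_2^{s-2}$ to $W_2^s$, $0\le s\le p$. Using
$T\vartheta=I-\chi$, one checks that
\begin{equation}\label{fesh}
T+R_*=(I+R_*\vartheta)(T+V)(I+\vartheta R').
\end{equation}
Moreover $V=Z^*V_0Z$, where $Z=\Lambda^{-1}\chi$ and $\|V_0\|\le C\delta$.

By Lemma \ref{mourre}(c) and the spectral theorem, $Z(T-\zeta)^{-1}Z^*$ is
uniformly bounded for all non-real $\zeta$. We now argue as in Kato's theory of
smooth perturbations \cite{K}. By Plancherel's theorem, the map
$\varphi\mapsto Ze^{i\tau T}\varphi$ is bounded from $L_2$ to $L_2(\R;L_2)$, and
convolution with $\mathbf 1_{\tau>0}Ze^{i\tau T}Z^*$ is bounded on the latter
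space. So the term of degree $n\ge1$ in the Dyson series for $e^{i\tau(T+V)}$
has norm at most $(C\delta)^n$, and
\begin{equation}\label{kato}
\|e^{i\tau(T+V)}-e^{i\tau T}\|\le C\delta,\qquad \tau\ge0 .
\end{equation}
Put
\[
\Omega_0=\varepsilon\int_0^{1/\varepsilon}e^{i\tau(T+V)}e^{-i\tau T}\,d\tau .
\]
Then $\|\Omega_0-I\|\le C\delta$. Integrating the derivative of the integrand,
we also get $\|(T+V)\Omega_0-\Omega_0T\|\le C\delta\varepsilon$.

The commutators $[\Lambda^p,T]$ and $[\Lambda^p,V]$ map $W_2^{p-1}$ to $L_2$ with
norms $O(1)$ and $O(\delta)$. Since
$\varepsilon^{p-1}\Lambda^{p-1}\le\Lambda_\varepsilon$,
\[
\Lambda_\varepsilon T\Lambda_\varepsilon^{-1}=T+\varepsilon A_0,\qquad
\Lambda_\varepsilon V\Lambda_\varepsilon^{-1}=V+\varepsilon\delta A_1,
\qquad\|A_0\|+\|A_1\|\le C .
\]
Duhamel's formula, \eqref{kato} and Gronwall's inequality show that, for
$0\le\tau\le1/\varepsilon$, the operators $e^{\pm i\tau(T+\varepsilon A_0)}$ are
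uniformly bounded and
\[
\big\|e^{i\tau(T+V+\varepsilon A_0+\varepsilon\delta A_1)}
-e^{i\tau(T+\varepsilon A_0)}\big\|\le C\delta .
\]
Hence $\|\Lambda_\varepsilon\Omega_0\Lambda_\varepsilon^{-1}-I\|\le C\delta$. By
\eqref{fesh}, the operator $\Omega=(I+\vartheta R')^{-1}\Omega_0$ satisfies both
estimates. The first of them makes it invertible.
\end{proof}

\subsection{A complex deformation}

Let $z=\lambda+t$ with $t\in\mathbb C$ small. From now on constants are also
independent of $t$. Fix $\rho_0>0$ such that
$\sum_k|\hat a(k)|e^{2\rho_0|k|}<\infty$. Consider the following equation for
$s$:
\[
a(x+s\nabla a(x))-a(x)+s\,(a(x)-\lambda)^2=t .
\]
The derivative of the left-hand side at $s=0$ is
$\nabla a\cdot\nabla a+(a-\lambda)^2$, which is positive for real $x$. So there
is a solution $s=s(x,t)=O(|t|)$, periodic and holomorphic in $x$ in a fixed tube
$|\im x|<2\rho$. With $\gamma(x)=x+s\nabla a(x)$ and $\beta=1-s(a-\lambda)$ we
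obtain the exact identity
\begin{equation}\label{level}
a\circ\gamma-z=\beta\,(a-\lambda),\qquad \beta=1+O(|t|).
\end{equation}

For periodic $f$ holomorphic in $|\im x|<\rho_0$, define a function on $\T^d$ by
$Uf=(\det\gamma')^{1/2}f\circ\gamma$. By Stokes' theorem,
\begin{equation}\label{bilin}
\int_{\T^d}Uf\,Ug\,dx=\int_{\T^d}fg\,dx .
\end{equation}
For each operator $A$ among $D_j$, $\Pi$, $G$ there is an operator $A_\gamma$
with $UA=A_\gamma U$. For $D_j$ it is given by the chain rule. By \eqref{bilin}
we may take
\[
\Pi_\gamma f=\sum_{|k|^2=\lambda}\Big(\int f\,Ue^{-ik\cdot x}\,dx\Big)Ue^{ik\cdot x},
\qquad G_\gamma=(\Pi_\gamma-\Delta_\gamma-z)^{-1},
\]
the inverse being given by a Neumann series. In each case $A_\gamma$ differs by
$O(|t|)$ from the value of $A$ at $z=\lambda$: as an operator of order $1$ for
$D_j$, of any fixed order for $\Pi$, and of order $-2$ for $G$. We extend the
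notation $A_\gamma$ to sums, products and matrices, with
$a_\gamma=a\circ\gamma$.

We say that a trigonometric polynomial has \emph{degree} at most $n$ if its
frequencies satisfy $|k|\le n$. Bernstein's inequality survives the deformation.

\begin{lemma}\label{bern}
If $f$ has degree at most $n$, where $n\ge1$, and $s\ge0$, then
\[
C^{-1}e^{-C|t|n}\|f\|\le\|Uf\|\le Ce^{C|t|n}\|f\|,\qquad
\|Uf\|_s\le C_sn^s\|Uf\| .
\]
In particular, $\|UD_jf\|\le Cn\|Uf\|$.
\end{lemma}

\begin{proof}
Expand $f(\gamma(x+iy))$ in a Taylor series around $x+iy$, and use
$\|\partial^\alpha f(\cdot+iy)\|\le n^{|\alpha|}e^{n|y|}\|f\|$. This gives
\[
\|Uf(\cdot+iy)\|\le Ce^{(|y|+C|t|)n}\|f\|,\qquad|y|\le\rho .
\]
The case $y=0$ is the upper bound. The lower bound follows from it, because
$\|f\|^2\le\|Uf\|\|U\bar f\|$ by \eqref{bilin}. Taking $y$ along the coordinate
axes, we now get $\|e^{\rho\max_j|D_j|}Uf\|\le Ce^{Cn}\|Uf\|$. For a large
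constant $C'$, the frequencies with $\max_j|k_j|>C'n$ therefore contribute at
most $C_s\|Uf\|$ to $\|Uf\|_s$. The others contribute at most $C_sn^s\|Uf\|$.
\end{proof}

\subsection{Proof of Theorem \ref{blind}}

We use the classical Fourier description of uniform splines. A function $f$ on
$\T$ is such a spline exactly when $k^{p+1}\hat f(k)$ is $N$-periodic. Let
$\mathcal P_N$ be the space of $\mathbb C^{d+1}$-valued trigonometric polynomials
with frequencies in $(-N/2,N/2]^d$. Then
\[
Jf=\sum_{m\in\Z^d}e^{iNm\cdot x}\sigma_m(D/N)f,\qquad
\sigma_m(\theta)=\prod_{j:\,m_j\ne0}\Big(\frac{\theta_j}{\theta_j+m_j}\Big)^{p+1},
\]
is a bijection of $\mathcal P_N$ onto $\LN$, and $f$ is the orthogonal projection
of $Jf$ onto $\mathcal P_N$. For $m\ne0$ and $\theta\in[-\frac12,\frac12]^d$,
\[
|\sigma_m(\theta)|\le C|\theta|^{p+1}\omega_m,\qquad
\omega_m=\prod_{j:\,m_j\ne0}|m_j|^{-p-1},\qquad \sum_m|m|^4\omega_m^2<\infty .
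\]
Together with Lemma \ref{sat}, this yields
\begin{equation}\label{Jest}
\begin{gathered}
\|Jf\|_s\le C\|f\|_s\quad(s=0,1,2),\qquad \|Jf-f\|_2\le C\nu\|f\|_{p+1},\\
\|\,|\hbar D|^pf\|\le C\|H_0Jf\| .
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem \ref{blind}(a)]
By \eqref{kernel}, $\Ker T=\{0\}$. Suppose that $F=Jf\ne0$ satisfies \eqref{def}
with $A=H$ and $z=\lambda+t$. We shall reach a contradiction when $|t|$ and $1/N$
are smaller than a fixed constant.

\emph{Step 1. Passing to a trigonometric polynomial.} Let $M=C_0/\hbar$, with
$C_0$ to be chosen, and
\[
\phi(k)=\rho_0\max\{\dist(k,N\Z^d)-M/2,\,0\}.
\]
Since $\phi$ is $N$-periodic, $e^{\phi(D)}$ commutes with $J$, as well as with
$H_0$. Since $\phi$ has Lipschitz constant $\rho_0$, the operators
$a_\pm=e^{\pm\phi(D)}ae^{\mp\phi(D)}$ are bounded independently of $N$ and $C_0$.
Put $f'=e^{\phi(D)}f$, $F'=Jf'$, and take $F_1=e^{2\phi(D)}F$ in \eqref{def}:
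\[
\big((H_0+a_+E-z)F',(H_0+a_-E-\bar z)F'\big)=0 .
\]
Thus $\|H_0F'\|\le C\|F'\|$, and $\|\,|\hbar D|^pf'\|\le C\|f'\|$ by
\eqref{Jest}. Fix $C_0$ so large that the part of $f'$ with $|k|>M/2$ has norm at
most $\frac12\|f'\|$. The rest of $f'$ is a part of $f$, so $\|f'\|\le2\|f\|$.
Hence the truncation $g$ of $f$ to $|k|\le M$ satisfies
$\|f-g\|\le2e^{-\rho_0M/2}\|f\|$. In particular $g\ne0$.

Let $a_M$ be the truncation of $a$ to $|k|\le M$. Write $\sigma_m$ for
$\sigma_m(D/N)$, and put
\[
L_m=H_0(D+Nm)+a_ME-z,\qquad \mathcal A=\sum_{m\ne0}\sigma_mL_m^2\sigma_mg .
\]
Each $L_m^2\sigma_mg$ has degree at most $3M<N/2$. Therefore, if $a$ is replaced
by $a_M$, the form in \eqref{def} takes the value $(L_0^2g+\mathcal A,f_1)$ on
the pair $Jg$, $Jf_1$, for every $f_1\in\mathcal P_N$. The norm of $H$ on $\LN$
is $O(N^2)$, and both truncation errors are exponentially small in $M$. Thus
$\|L_0^2g+\mathcal A\|\le Ce^{-cM}\|g\|$.

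By Lemma \ref{bern}, this estimate persists after applying $U$, in any fixed
Sobolev norm and with a smaller $c$, provided $|t|$ is small. We may then
restore $a$ in the first term, because $(a-a_M)\circ\gamma$ and its derivatives
are $O(e^{-cM})$. Put
\[
\varphi=UY(z)^{-1}g\ne0,\qquad\text{so that}\qquad Ug=Y(z)_\gamma\varphi .
\]
We have shown that
\begin{equation}\label{approxeq}
\big\|U\big((H-z)^2g+\mathcal A\big)\big\|_p\le Ce^{-cM}\|\varphi\| .
\end{equation}

\emph{Step 2. The leading part of $\mathcal A$.} Let
$K_j=\diag(D_j^{p+1}I,D_j^p)$. The operator $K_jY(z)$ has order $p$, so
$\|UK_jg\|\le C\|\varphi\|_p$. We claim that
\begin{equation}\label{alias}
\mathcal A=\nu^2\sum_{j=1}^dK_j\big(c_p(I-E)K_jg+g_j\big),\qquad
\|Ug_j\|\le C\eta\|\varphi\|_p ,
\end{equation}
where the $g_j$ have degree at most $3M$.

Give the polynomials of degree at most $3M$ the norm $\|U\cdot\|$. By Lemma
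\ref{bern}, the commuting operators $D_j/N$ have norm $O(\eta)$ on this space.
For each $m\ne0$ select $j$ with $m_j\ne0$, and write
$\sigma_m(\theta)=\theta_j^{p+1}\tau_m(\theta)$. The function $\tau_m$ is
holomorphic and bounded by $C\omega_m$ in the polydisk of radius $\frac12$. Its
power series gives
\[
\tau_m:=\tau_m(D/N)=\tau_m(0)+O(\eta\omega_m).
\]
With $\Xi=\diag(I,D_j)$ we have
\[
\sigma_mL_m^2\sigma_m
=\nu^2K_j\,\tau_m\,(N^{-2}\Xi L_m)(N^{-2}L_m\Xi)\,\tau_m\,K_j .
\]
Inspection of the entries shows that $N^{-2}\Xi L_m$ and $N^{-2}L_m\Xi$ both
equal $|m|^2(I-E+O(\eta))$ on polynomials of degree at most $2M$. So the operator
standing between the two factors $K_j$ is
\[
|m|^4\tau_m(0)^2(I-E)+O(\eta|m|^4\omega_m^2).
\]
The number $|m|^4\tau_m(0)^2$ equals $m_j^{2-2p}$ if $m$ lies on the $j$th axis,
and is zero otherwise. Summation over $m$ proves \eqref{alias}.

\emph{Step 3. The deformed equation.} For an operator function $A(z)$ write
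$A^\sharp(z)=A(\bar z)^*$, and put $B=X^\sharp X$. Then $B(\lambda)\ge cI$, and
$B-I$ has order $-1$. By \eqref{factor},
\[
UY^\sharp(z)(H-z)^2g=\mathcal M\varphi,\qquad
\mathcal M=T^\sharp(z)_\gamma\,B(z)_\gamma\,T(z)_\gamma .
\]
Hence \eqref{approxeq} implies
\begin{equation}\label{Meq}
\|\mathcal M\varphi+UY^\sharp(z)\mathcal A\|_p\le Ce^{-cM}\|\varphi\| .
\end{equation}

Consider the vector part of \eqref{Meq} first. The vector part of
$\mathcal M\varphi$ is $\varphi_1$ plus an operator of order $-1$ applied to
$\varphi$. The vector part of $UY^\sharp(z)\mathcal A$ is $UG\mathcal A_1$. By
\eqref{alias} and Lemma \ref{bern},
\[
\|UG\mathcal A_1\|_p\le C\|U\mathcal A\|_{p-2}
\le C\nu^2M^{2p-1}\|\varphi\|_p\le C\hbar\|\varphi\|_p .
\]
As $\hbar\le\eta$, we conclude that
\begin{equation}\label{first}
\|\varphi_1\|_p\le C\big(\eta\|\varphi\|_p+\|\varphi\|_{p-1}\big).
\end{equation}

Next, $Y^\sharp K_j$ and $K_jY$ have order $p$. So \eqref{alias} gives
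\[
\|UY^\sharp(z)\mathcal A-\nu^2\mathcal K\varphi\|_{-p}
\le C\nu^2(|t|+\eta)\|\varphi\|_p,
\]
where $\mathcal K=c_p\sum_jY(\lambda)^*K_j(I-E)K_jY(\lambda)$. This Fourier
multiplier differs from $\kappa(D)^2E$ by an operator of order $2p-1$, and
\eqref{first} allows us to drop the factor $E$. Thus \eqref{Meq} becomes
\begin{equation}\label{reduced}
\|\mathcal M\varphi+\nu^2\kappa(D)^2\varphi\|_{-p}
\le C\nu^2\big((|t|+\eta)\|\varphi\|_p+\|\varphi\|_{p-1}\big)
\le C\nu\delta\,\tn\varphi ,
\end{equation}
where $\delta=|t|+\eta+\varepsilon$.

\emph{Step 4. Positivity.} Let $\mathbf b=\diag(I,\beta)$. By \eqref{level},
\[
T(z)_\gamma=\mathbf b\,(T+R_1),\qquad
\big(T^\sharp(z)_\gamma\big)^*=\bar{\mathbf b}\,(T+R_2),
\]
where $R_1$ and $R_2$ are $O(|t|)$ as operators of order $-2$. Also
$B':=\mathbf bB(z)_\gamma\mathbf b=B(\lambda)+O(|t|)$ on $L_2$. Pairing
\eqref{reduced} with $\psi\in W_2^p$ gives
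\[
\big|\big(B'(T+R_1)\varphi,(T+R_2)\psi\big)
+\nu^2\big(\kappa(D)\varphi,\kappa(D)\psi\big)\big|
\le C\delta\,\tn\varphi\,\tn\psi .
\]
Let $\Omega_1,\Omega_2$ be the operators provided by Lemma \ref{wave} for
$R_1,R_2$. Put $\varphi^\circ=\Omega_1^{-1}\varphi$ and take
$\psi=\Omega_2\varphi^\circ$. We obtain
\[
\big(B(\lambda)T\varphi^\circ,T\varphi^\circ\big)
+\nu^2\|\kappa(D)\varphi^\circ\|^2
\le C\delta\big(\|T\varphi^\circ\|^2+\tn{\varphi^\circ}^2\big).
\]
For small $\delta$, this and \eqref{coerc} force $\varphi^\circ=0$, which
contradicts $\varphi\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{blind}(b)]
By Lemma \ref{mourre}(a), the eigenspace $\mathcal E=\Ker(H-\lambda)$ has finite
dimension $m\ge1$ and consists of smooth functions. By \eqref{Jest}, its unit
vectors lie within $C\nu$ of $\LN$ in $W_2^2$. So $Q_N(\lambda)$ has at least $m$
eigenvalues not exceeding $C\nu^2$.

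Now let $F\in\LN$, $F\perp\mathcal E$, $\|F\|=1$ and $\|(H-\lambda)F\|\le1$. Then
$\|F\|_1\le C/\hbar$ by \eqref{Jest}. Let $\varphi$ be the component of
$Y(\lambda)^{-1}F$ orthogonal to $\Ker T$. We have $\|\varphi\|\le C$ and
$\|\varphi_2\|_1\le C/\hbar$. Also $\|\varphi\|\ge c$, because
$F-Y(\lambda)\varphi\in\mathcal E$. By \eqref{factor} and Lemma \ref{mourre}(b),
\[
\|(H-\lambda)F\|\ge c\|T\varphi\|\ge c\hbar .
\]
So at most $m$ eigenvalues of $Q_N(\lambda)$ lie below $c\hbar^2$. Since
$\nu=o(\hbar)$, Lemma \ref{gap} applies with $\tau$ equal to a large constant
multiple of $\nu$.
\end{proof}

\section{Proofs of the main results: points which are found}

In this section $a$ is continuous and $w$ is an arbitrary grading. We find the
asymptotics of $\det Q_N(\lambda)$ for real $\lambda$, where $Q_N(\lambda)$ is
Hermitian, and then read off information about the complex zeros.

\subsection{The residual of a spline}

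For a scalar function $v$ put $u^v=\nabla(-\Delta)^{-1}v$; negative powers of
$\Delta$ and $D_j$ are understood to annihilate their kernels. Then
$H_0(u^v,v)=0$ if $v$ has mean zero. Define
\[
\Psi_jv=\nu\,w_j^{1-p}D_j^{p+1}u^v,\qquad
\mathfrak k(v)=c_p\sum_j\|\Psi_jv\|^2 .
\]
The form $\mathfrak k$ has the semiclassical symbol $\kappa(x,\xi)^2$ with
respect to $\hbar$. In the next lemma the terms $o(1)$ are uniform in $v$ and
$F$.

\begin{lemma}\label{resid}
Fix $R>0$ and $\chi\in C_0^\infty(\R^d)$ with $0\le\chi\le1$.

\textup{(a)} To each $v$ with frequencies in $0<|k|\le R/\hbar$ one can assign
linearly an element $F\in\LN$ so that, for $\|v\|=1$,
\[
\|F-(u^v,v)\|=o(1),\qquad \|H_0F\|^2=\mathfrak k(v)+o(1).
\]

\textup{(b)} If $F=(u,v)\in\LN$ and $\|F\|+\|H_0F\|\le R$, then
\[
\|H_0F\|^2\ge\mathfrak k(\chi(\hbar D)v)-o(1).
\]
\end{lemma}

\begin{proof}
Let $\Theta_j(x_j)=\lceil N\overline w_j\rceil\,\overline w_j^{\,-1}
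\int_0^{x_j}w_j(y)\,dy$, with the ordinary Lebesgue integral. Then
$\Theta_j'=(N+O(1))w_j$, and the knots are the points where $e^{i\Theta_j}=1$.
Call a family of functions $\psi$ \emph{slow} if
$\|(\hbar D)^\alpha\psi\|\le C_\alpha$ for all $\alpha$.

(a) We begin with one variable and omit the index $j$. Let $f$ have degree at
most $R/\hbar$, and put $g=D^{p+1}f$. The distribution $\sum_le^{il\Theta}$ is a
positive combination of point masses at the knots. So there is a unique spline
$\mathcal Jf$ with the same mean as $f$ such that
\[
D^{p+1}\mathcal Jf=(g-g_0)\sum_{l\in\Z}e^{il\Theta},
\]
where the constant $g_0$ makes the mean of the right-hand side vanish. We claim
that, for $s=0,1,2$,
\begin{equation}\label{oned}
D^s(\mathcal J-I)f=\sum_{l\ne0}(l\Theta')^{s-p-1}e^{il\Theta}g
+O(\eta N^{s-p-1}\|g\|)\quad\text{in }L_2 .
\end{equation}
We may assume $\|g\|=1$. If $\psi$ is slow and $l\ne0$, integration by parts
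shows that the Fourier coefficients of $e^{il\Theta}\psi$ with $|k|\le cN|l|$ are
$O((N|l|)^{-n})$ for every $n$. Hence $g_0=O(N^{-n})$ for every $n$, and
$\|D^{-q}(e^{il\Theta}\psi)\|\le C(N|l|)^{-q}$ for $q=p+1-s\ge1$. Further,
\[
D^q\big((l\Theta')^{-q}e^{il\Theta}g\big)=e^{il\Theta}(g+\eta l^{-1}\psi_l),
\]
where $\psi_l$ is slow uniformly in $l$. Applying $D^{-q}$ and summing over $l$
proves \eqref{oned}. The functions $\sum_{l\ne0}l^{-q}e^{il\theta}$ are bounded,
so we also get
\begin{equation}\label{oned2}
\|D^s(\mathcal J-I)f\|\le CN^{s-p-1}\|D^{p+1}f\|\le CN^s\eta^{p+1}\|f\| .
\end{equation}

Return to $d$ variables and put $F=\mathcal J_1\cdots\mathcal J_d(u^v,v)$. Expand
the tensor product in the operators $\mathcal J_j-I$. For $\|v\|=1$,
\eqref{oned2} gives
\[
\|D_j^s(\mathcal J_j-I)u^v\|\le CN^{s-2},\qquad
\|D_j^s(\mathcal J_j-I)v\|\le C\eta N^{s-1}.
\]
Each further factor $D_i^s(\mathcal J_i-I)$ contributes $O(\eta^{p+1}N^s)$, and
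a derivative in any remaining variable contributes $O(\eta N)$. Therefore
$\|F-(u^v,v)\|=o(1)$. The only terms of $H_0F=H_0(F-(u^v,v))$ which are not
$o(1)$ are $D_j^2(\mathcal J_j-I)u^v$, and by \eqref{oned}
\[
H_0F=\Big(\sum_jb(\Theta_j)\Psi_jv,\ 0\Big)+o(1),\qquad
b(\theta)=\sum_{l\ne0}l^{1-p}e^{il\theta}.
\]
The functions $\Psi_jv$ are slow, while $b$ and $|b|^2-c_p$ are bounded and have
mean zero. One integration by parts now gives
$\|H_0F\|^2=\mathfrak k(v)+o(1)$.

(b) Fix $j$ and $l\ne0$. Let $\mathbf e=e^{il\Theta_j}$, and let $\psi$ be a slow
vector function. The distributions $D_j^{p+1}u$ and $D_j^{p+1}v$ are measures
carried by hyperplanes on which $\mathbf e=1$. Consequently
\[
\big(r,D_j^{p+1}(\mathbf e\psi)\big)
=\big(D_j^{p+1}u,\bar{\mathbf e}\,\Delta(\mathbf e\psi)\big)
-\big(D_j^{p+1}v,\bar{\mathbf e}\dv(\mathbf e\psi)\big).
\]
Divide by $N^{p+1}$. The left-hand side becomes
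$(r,(lw_j)^{p+1}\mathbf e\psi)+O(\eta)$. The last term is
$O(N^{-p}\hbar^{-p-1})=O(\eta)$. Next,
$N^{-2}\bar{\mathbf e}\Delta(\mathbf e\psi)+(lw_j)^2\psi$ is $\eta$ times a slow
function, and $\|u\|_1\le C$ because $\Delta u=r-\nabla v$. So the middle term
becomes $-\nu(D_j^{p+1}u,(lw_j)^2\psi)+O(\eta)$. Since $\Delta(u-u^v)=r$,
replacing $u$ by $u^v$ changes it by $O(\hbar)$. After renaming $\psi$, we have
\begin{equation}\label{dual}
(r,e^{il\Theta_j}\psi)=-\nu\,l^{1-p}\big(D_j^{p+1}u^v,w_j^{1-p}\psi\big)+o(1)
\end{equation}
for every slow $\psi$.

Let $v_\chi=\chi(\hbar D)v$ and
$\psi_j=w_j^{p-1}\chi(\hbar D)w_j^{1-p}\Psi_jv_\chi$. These functions are slow.
Also $\|\psi_j\|\le\|\Psi_jv_\chi\|+o(1)$, since the commutator of
$\chi(\hbar D)$ with a smooth function is $O(\hbar)$. For a fixed $L$ put
\[
\psi^\circ=-\sum_j\sum_{0<|l|\le L}l^{1-p}e^{il\Theta_j}\psi_j,\qquad
\mathfrak k_L=\sum_j\sum_{0<|l|\le L}l^{2-2p}\|\Psi_jv_\chi\|^2 .
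\]
By \eqref{dual}, $(r,\psi^\circ)=\mathfrak k_L+o(1)$. Different terms of
$\psi^\circ$ have scalar products $O(\eta)$, so
$\|\psi^\circ\|^2\le\mathfrak k_L+o(1)$. Hence
$\|r\|^2\ge2\re(r,\psi^\circ)-\|\psi^\circ\|^2\ge\mathfrak k_L-o(1)$. Finally,
$\mathfrak k_L\to\mathfrak k(v_\chi)$ uniformly as $L\to\infty$.
\end{proof}

\subsection{Counting functions}

Put $\alpha=d/p$. For $\lambda\in\R$ and $s>0$, let $\mathcal N_N(\lambda,s)$ be
$\hbar^d$ times the number of eigenvalues of $Q_N(\lambda)$ below $s^2$. Let
\[
\mathcal N(\lambda,s)=\operatorname{meas}\{(x,\xi)\in\T^d\times\R^d:
(a(x)-\lambda)^2+\kappa(x,\xi)^2<s^2\}.
\]
Polar coordinates and \eqref{weight} give
\begin{equation}\label{vol}
\operatorname{meas}\{\xi:\kappa(x,\xi)<\rho\}
=\text{const}\cdot\varrho(x)\rho^\alpha .
\end{equation}
In particular, $\mathcal N$ is continuous.

\begin{lemma}\label{count}
Let $\lambda$ range over a bounded interval $I_1$. Then

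\textup{(a)} $\mathcal N_N(\lambda,s)\le C(1+s)^\alpha$ for all $s>0$;

\textup{(b)} $\int_{I_1}\mathcal N_N(\lambda,s)\,d\lambda\le Cs$ for $0<s\le1$;

\textup{(c)} $\mathcal N_N(\lambda,s)\to\mathcal N(\lambda,s)$ as $N\to\infty$,
for all $\lambda$ and $s$.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the spectral subspace of $Q_N(\lambda)$ for $[0,s^2)$, and let
$P_R$ be the Fourier truncation to $|k|\le R/\hbar$. By Lemma \ref{sat}, if
$R/\hbar\le N$, then
\begin{equation}\label{tail}
\|F-P_RF\|\le C(1+s)R^{-p}\|F\|,\qquad F\in\mathcal V .
\end{equation}

(a) Take $R=C'(1+s)^{1/p}$ with $C'$ large. Either $P_R$ is injective on
$\mathcal V$, or $R/\hbar>N$. In both cases $\dim\mathcal V\le C(R/\hbar)^d$.

(b) Fix $R$ so that the factor in \eqref{tail} is at most $\frac14$ for $s\le1$.
Let $\mathbf 1_\lambda$ be the spectral projection of $H$ for
$[\lambda-2s,\lambda+2s]$. For $F\in\mathcal V$ we have
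$\|F-\mathbf 1_\lambda F\|\le\frac12\|F\|$, hence
$\|P_R\mathbf 1_\lambda F\|\ge\frac14\|F\|$. Thus
$\dim\mathcal V\le16\tr(P_R\mathbf 1_\lambda P_R)$. Now integrate in $\lambda$,
using $\int_\R\mathbf 1_\lambda\,d\lambda=4sI$.

(c) Let $\mathfrak q(v)=\|(a-\lambda)v\|^2+\mathfrak k(v)$. By the semiclassical
Weyl law (see \cite{DS}, \cite{Z}), the number of eigenvalues of this form below
$s^2$ is $\hbar^{-d}(\mathcal N(\lambda,s)+o(1))$. The law is usually stated for
smooth symbols. Our case follows by the min-max principle, since $a$ and the
multipliers $\xi_j^{p+1}\xi/|\xi|^2$ are uniform limits of smooth symbols. It
remains to compare $\mathfrak q$ with $Q_N(\lambda)$.

Call a function \emph{high} if it has no frequencies with $|k|\le\hbar^{-1/2}$.
This amounts to $o(\hbar^{-d})$ linear conditions. Let $F=(u,v)$ be high and
$\|H_0F\|\le C\|F\|$. Then $u=\Delta^{-1}(r-\nabla v)$ and
$\dv u+v=\dv\Delta^{-1}r$ are both $o(\|F\|)$, and so
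\begin{equation}\label{split}
\|(H-\lambda)F\|^2=\|H_0F\|^2+\|(a-\lambda)v\|^2+o(\|F\|^2).
\end{equation}
Fix a large $R$, take $\chi$ as in Lemma \ref{resid} with $\chi=1$ for
$|\xi|\le R$, and write $v_\chi=\chi(\hbar D)v$.

For high $F\in\mathcal V$, formulae \eqref{tail}, \eqref{split} and Lemma
\ref{resid}(b) show that $F\mapsto v_\chi$ is injective and
\[
\mathfrak q(v_\chi)\le(s^2+CR^{-p}+o(1))\|v_\chi\|^2 .
\]
Conversely, let $v$ be high and $\mathfrak q(v)\le s^2\|v\|^2$. Then
$\|v-v_\chi\|\le CR^{-p}\|v\|$ and
$\mathfrak k(v_\chi)\le\mathfrak k(v)+o(\|v\|^2)$. Let $F$ be assigned to
$v_\chi$ by Lemma \ref{resid}(a), and impose on $v$ the further $o(\hbar^{-d})$
conditions which make $F$ high. Then $\|F-(0,v_\chi)\|=o(\|v\|)$, and
\eqref{split} gives
\[
\|(H-\lambda)F\|^2\le(s^2+CR^{-p}+o(1))\|F\|^2 .
\]
Apply the min-max principle in both directions, let $N\to\infty$, and then let
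$R\to\infty$.
\end{proof}

Fix an integer $n>\alpha+1$.

\begin{lemma}\label{zeros}
For $j=0,1,\dots,n$, the zeros of $\det(Q_N(z)+jI)$ satisfy
\[
\hbar^d\sum_z(1+|z|)^{-n}\le C .
\]
If $j\ge1$, they all lie in $|\im z|\ge1$.
\end{lemma}

\begin{proof}
The second statement holds because $\re Q_N(x+iy)=Q_N(x)-y^2I$. For the first,
let $x_0=-1-\max|a|$ and $S=(Q_N(x_0)+jI)^{1/2}\ge I$. As in \eqref{pencil},
$Q_N(x_0+\zeta)+jI=S^2-2\zeta A+\zeta^2$ with $\|AS^{-1}\|\le1$. The numbers
$(z-x_0)^{-1}$ are the eigenvalues of
\[
\begin{pmatrix}2S^{-1}AS^{-1}&-S^{-1}\\ S^{-1}&0\end{pmatrix}.
\]
Weyl's inequality between eigenvalues and singular values gives
$\sum_z|z-x_0|^{-n}\le4^n\tr S^{-n}$. This is $O(\hbar^{-d})$ by Lemma
\ref{count}(a).
\end{proof}

\subsection{Proofs of Theorems \ref{sing}--\ref{generic}}

\begin{proof}[Proof of Theorem \ref{sing}]
Since $\hbar^{-d}=N^{d(1-1/p)}$, the upper bound is contained in Lemma
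\ref{zeros}. Let $\mathbb D$ be an open disk with real centre and radius less
than $1$. Suppose that, along a subsequence, $\mathbb D$ contains only
$o(\hbar^{-d})$ points of $\spec_2(H,\LN)$. We must show that $\mu$ has an
analytic density on $\mathbb D\cap\R$.

Introduce the regularised logarithm
\[
\ell(s)=\sum_{j=0}^n(-1)^j\binom nj\log(s^2+j).
\]
It vanishes at infinity, and $\ell'(s)=2\,n!\,s\prod_{j=0}^n(s^2+j)^{-1}>0$. For
real $\lambda$ put
\[
\Phi_N(\lambda)=\hbar^d\sum_{j=0}^n(-1)^j\binom nj\log\det(Q_N(\lambda)+jI)
=-\int_0^\infty\mathcal N_N(\lambda,s)\ell'(s)\,ds .
\]
By Lemma \ref{count}, the integral $\int_{I_1}|\mathcal N_N-\mathcal N|\,d\lambda$
tends to zero for each $s$. It is at most $Cs$ for $s\le1$ and at most
$Cs^\alpha$ for $s\ge1$. Dominated convergence and \eqref{vol} show that
$\Phi_N$ converges in $L_{1,\rm loc}(\R)$ to a positive multiple of $\Phi^0$,
where
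\[
\Phi^y(\lambda)=\int_\R\int_0^\infty\ell\big(|\lambda-x+i(\rho+y)|\big)
\rho^{\alpha-1}\,d\rho\,d\mu(x),\qquad y\ge0 .
\]

The determinants are monic polynomials with real coefficients. Remove from
$\Phi_N$ the terms $\hbar^d\log|\lambda-z|$ coming from the zeros
$z\in\mathbb D$; such zeros occur only for $j=0$. By assumption, the sum of these
terms tends to zero in $L_{1,\rm loc}$ along the subsequence. The $n$th
derivative of what remains is a fixed linear combination of sums
$\hbar^d\sum_{z\notin\mathbb D}(\lambda-z)^{-n}$. By Lemma \ref{zeros}, these
are holomorphic and locally uniformly bounded in $\mathbb D$. Montel's theorem
implies that the distributional derivative $(\Phi^0)^{(n)}$ extends
holomorphically from $\mathbb D\cap\R$ to $\mathbb D$.

It remains to recover $\mu$. For $\im z>0$ and $\beta>0$ put
\[
f(z)=\int\frac{d\mu(x)}{(z-x)^n},\qquad
\mathcal I^\beta f(z)=\int_0^\infty f(z+i\rho)\rho^{\beta-1}\,d\rho,\qquad
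g=\mathcal I^\alpha f .
\]
Then $|g(z)|\le C(\im z)^{\alpha-n}$. For $y>0$, differentiation under the
integral sign gives
\[
(\Phi^y)^{(n)}(\lambda)=2(-1)^{n-1}(n-1)!\,\re g(\lambda+iy)+h_y(\lambda),
\]
where $h_y$ collects the terms of $\ell$ with $j\ge1$. As $y\to0$, the function
$h_y$ converges uniformly to a function holomorphic in $|\im\lambda|<1$, and
$\Phi^y\to\Phi^0$ in $L_{1,\rm loc}$ by monotone convergence. So the
distributional boundary value of $\re g$ on $\mathbb D\cap\R$ extends
holomorphically to $\mathbb D$. By the reflection principle for such boundary
values \cite[\S3.1]{Hor}, $g$ continues to $\{\im z>0\}\cup\mathbb D$.

This domain contains the upward vertical ray from each of its points. Hence
$\mathcal I^{n-1-\alpha}g$ continues to it as well. In the upper half-plane, the
latter function is a non-zero multiple of $\mathcal I^{n-1}f$, and therefore of
$\int(z-x)^{-1}d\mu(x)$. The Stieltjes inversion formula shows that $\mu$ has an
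analytic density on $\mathbb D\cap\R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
The inclusion is Theorem \ref{blind}(a). The set $\spec_{\rm p}(H)$ is countable,
and a real analytic function on $\T^d$ has finitely many critical values. In view
of Theorems \ref{blind}(b) and \ref{sing}, the equality follows once we know that
$\crit(a)\subset\Sigma(a,w)$.

If $d=1$, the density of $\mu$ at $y$ is a multiple of
$\sum_{a(x)=y}|a'(x)|^{-1}$, which is unbounded near each critical value. In the
Morse case, let $\chi$ be a smooth cut-off equal to $1$ at one critical value and
supported close to it. By the method of stationary phase,
$|\int\chi(a)e^{-i\tau a}dx|\sim c\,\tau^{-d/2}$ as $\tau\to+\infty$. So $\mu$ is
not even smooth near this value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
The first statement follows from Theorem \ref{sing} and the observation after
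Lemma \ref{gap}. Let $I_1$ be a bounded open interval with rational ends, and let
$K\in\mathbb N$. Denote by $\mathcal F(I_1,K)$ the set of pairs $(a,w)$ such that
$I_1\subset a(\T^d)$ and $\mu$ has on $I_1$ a density whose $j$th derivative is
bounded by $K^{j+1}j!$ for all $j\ge0$. This set is closed, because $\mu$ depends
weakly continuously on $(a,w)$. If a pair lies in none of these countably many
sets, then $\Sigma(a,w)=a(\T^d)$. By Baire's theorem, it suffices to show that
the relevant sections of $\mathcal F(I_1,K)$ have empty interior.

(a) Fix $a$, and suppose that the section contains a neighbourhood of $w$.
Choose small non-zero smooth functions $\chi_j\ge0$ on $\T$ such that $a$ maps
the product of their supports into $I_1$. Regard \eqref{weight} as a function of
the variables $y_j=w_j^{2-2p}$. Differentiating under the integral sign, we see
that $(-1)^d\partial_{y_1}\cdots\partial_{y_d}\varrho>0$. For
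$\iota\in\{0,1\}^d$, let $\varrho_\iota$ be the weight corresponding to
$y_j+\iota_j\chi_j$. The function $\sum_\iota(-1)^{|\iota|}\varrho_\iota$ is
positive where $\prod_j\chi_j(x_j)>0$, and zero elsewhere. Its image under $a$ is
a non-zero measure with compact support in $I_1$. It is also a linear combination
of measures with analytic densities on $I_1$, which is impossible.

(b) Fix $w$, and let $(a,w)\in\mathcal F(I_1,K)$ with $a$ smooth. Take a non-zero
real $\chi\in C_0^\infty(I_1)$ and put $a_s=a+s\chi(a)$ for small $s\ne0$. The
corresponding measure $\mu_s$ is the image of $\mu$ under the diffeomorphism
$y\mapsto y+s\chi(y)$. It agrees with $\mu$ near the ends of $I_1$. It differs
from $\mu$ on $I_1$, because the distribution function of $\mu$ is strictly
increasing there. So $\mu_s$ has no analytic density on $I_1$, while $a_s\to a$
in $C^\infty$ as $s\to0$.
\end{proof}

\section{Concluding remarks}

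The enclosure \eqref{encl} is unaffected by anything above. What fails is the
converse inference, against which \cite{LS} already cautioned. The example of
Section 3 shows that an interval may stay clear of the second order spectra on
all sufficiently fine uniform meshes and still lie entirely in the spectrum.
Raising the degree of the splines does not help, but an arbitrarily small smooth
distortion of the mesh does.

Our results concern periodic problems with a constant principal part, and
splines of maximal smoothness and equal degree. They do not cover the Hermite
and Lagrange elements used in \cite{LS}. For those spaces $u''+v'$ can vanish
exactly for non-constant $v$, so Lemma \ref{sat} is false. Theorem \ref{generic}
gives no rate of convergence, and we have not described the non-real limit
points. It would also be interesting to know whether Theorem \ref{blind} remains
true when $a$ is analytic only near the level set $\{a=\lambda\}$.

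\end{document}
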